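# How Many Neighbors Are Worth Attending to: Sharp Thresholds for Top-k Graph Attention on Two-Class Block Models of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective attention lets a node score all its neighbors and then aggregate only a few. We determine what $k$ selected neighbors are worth in the balanced two-class sparse block model with mean degree $d$ and edge correlation $\theta$, in the limit of many nodes. The networks may have arbitrary scores, arbitrary updates and finite state sets of any size. For weak binary features and $d/k\to\infty$, we find the sharp value of $\theta$ at which such networks can amplify the signal by a prescribed factor per layer. When it stays bounded, the best factor is asymptotically $\max(1,\theta\log d)$ for $k\ll\log d$, and $\sqrt{1+2k\theta^2\log(d/k)}$ for $\log d\ll k\ll d$. For memoryless non-backtracking networks with vanishing side information, such as a few revealed labels, we find the analogue of the Kesten–Stigum threshold as $d\to\infty$, over the whole range $1\le k\le d$.

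## 1 Introduction

Graph attention networks [2] weight the neighbors of a node by learned scores. Many variants discard all but the best-scoring neighbors [3, 5, 6]. He, Zhou, Ong and Cong [1] argue that most neighbors are irrelevant, and compare a node's scope of attention to the human apprehension span. They support this view with experiments and with a Weisfeiler–Lehman analysis. Neither tells us how large the span must be, or how much a good selection rule can gain over a random one.

We study these questions in the sparse block model with weak features, where a node must collect evidence from far away. If all neighbors are used, recovery is governed by the Kesten–Stigum condition $d\theta^2>1$ [9, 10]. If each node keeps a random sample of $k\ll d$ neighbors, the corresponding condition is $k\theta^2>1$.

Selection is harder to analyze than sampling. An ignored neighbor still conveys information, because it lost the competition for attention. Moreover, a node can remember earlier layers, adapt its queries, and influence what its neighbors compute next. An impossibility proof must account for all these effects.

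The contributions are as follows.

- **Optimal depth.** For weak binary features and large $d/k$, we find, up to a factor $1+o(1)$, the value of $\theta$ needed for any fixed amplification per layer (Theorem 1). The converse allows memory, adaptive queries, multiple heads and unrestricted width.
- **A threshold for every span.** For memoryless networks and large $d$, the recovery threshold is asymptotically $D\theta^2=1$, with an explicit effective degree $D$ (Theorem 2). One selected neighbor is worth $\log^2 d$ sampled ones. The best half of the neighbors is worth about 93% of all of them.
- **Optimal rules.** The matching constructions select neighbors whose own messages are rare or confident. They never compare a neighbor's evidence with that of the central node. In these regimes, no node–node dissimilarity computed from the states improves the leading order.

## 2 Related work

**Attention in GNNs.** Hard top-$k$ selection appears in [3, 5], learned sparse attention in [6], and neighbor sampling and max aggregation in [4]. Fountoulakis et al. [7] and Ma et al. [8] study when attention helps to classify all nodes of a contextual block model with polylogarithmic or larger degrees. We instead optimize over all networks subject to a budget on the number of selected neighbors.

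**Restricted message passing.** The threshold $d\theta^2=1$ on trees is classical [9, 10]. See [11] for block models, [12] for side information, and [13] for the value of depth. The closest work is that of Mossel [14] and of Jain, Koehler, Liu and Mossel [15]. The latter prove that recursive algorithms on regular trees with a bounded message alphabet cannot reach the Kesten–Stigum threshold. They restrict the size of a message and allow all messages to be read. We allow messages of any size and restrict how many are read. We know of no earlier determination of the threshold under this restriction.

**Ideas used here.** Reporting only extreme observations is known from censoring sensors [16]. The one-step efficiency $F$ below occurs in selective genotyping [17]. Amplification by monotone gates goes back to [18, 19], and the special role of OR gates in reconstruction is discussed in [15]. Our converse uses the rectangle property of communication protocols [20], and prices the attention budget in the manner of Whittle's relaxation [21].

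## 3 Selective attention networks of bounded span

### 3.1 Notations

There are $N$ nodes with independent uniform labels $\sigma_v\in\{\pm1\}$. Given the labels, edges $uv$ appear independently with probability $d(1+\theta\sigma_u\sigma_v)/N$, where $0<\theta<1$.

Each node has a feature $x_v$, obtained by passing its label independently through a common channel with a finite alphabet. Put $m_0=\mathbb E[\sigma_v\mid x_v]$ and call $\varepsilon=\mathbb E|m_0|$ the *strength* of the channel. Two examples are:

- *noisy bits*, where $x_v\in\{\pm1\}$ and $\mathbb E[x_v\mid\sigma_v]=\varepsilon\sigma_v$;
- *revealed labels*, where $x_v=\sigma_v$ with probability $\varepsilon$ and $x_v=0$ otherwise.

The span $k$ is a positive integer. We write $\alpha=k/d$ and $\ell=\log(d/k)$. Logarithms are natural, and $Z$ is a standard Gaussian variable.

### 3.2 Selective layers

States belong to a finite set whose size may depend on everything except $N$. Thus any width and any finite precision are allowed.

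In a *layer of span $k$*, a node makes $k$ successive *picks*. For each pick it scores the states of its neighbors and takes the highest-scoring neighbor not yet picked. The score function may depend on the layer, the node's own state and the earlier picks. Ties are broken by a uniformly random order of the neighbors, and picking stops if no neighbor remains. The new state is an arbitrary, possibly random, function of the old state, the picked states and their relative tie-breaking order. This function may also depend on the layer.

The definition includes top-$k$ attention with any dissimilarity, several heads whose spans sum to $k$, and coordinatewise max aggregation with $k$ channels.

### 3.3 Two architectures

A *span-$k$ network* of depth $L$ starts from states $h_v^0$, which are random functions of the feature and degree of $v$. It applies $L$ layers of span $k$ and reads a prediction $\hat\sigma_v\in\{\pm1\}$ from $h_v^L$.

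A *memoryless span-$k$ network* is the selective version of the recursive algorithms in [10, 15]. It keeps messages on directed edges. The initial message $h^0_{u\to v}$ is a random function of $x_u$. The message $h^{r+1}_{u\to v}$ is produced by a span-$k$ layer from the messages $h^r_{w\to u}$ with $w\ne v$. Here the node's own state consists only of $x_u$ and fresh random coins. The last layer picks among all incoming messages and produces the prediction.

The *correlation* of a network is $\lim_{N\to\infty}\mathbb E[\sigma_v\hat\sigma_v]$. Correlation $c$ means accuracy $(1+c)/2$.

## 4 Theoretical analysis

Let $\phi(s)=-s-\log(1-s)$. For $k<d$ and $1<\rho\le\infty$, define

$$
\Sigma_\rho(s)=k\sum_{i\ge0}\phi(s\rho^{-i}),\qquad
X_\rho=\min_{0<s<1}\frac{\ell+\Sigma_\rho(s)}{s},
\tag{1}
$$

where $\Sigma_\infty=k\phi$. The term $i$ accounts for picks made $i$ layers earlier. With $k_\rho=k/(1-\rho^{-2})$, Section A shows that

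$$
\max\big(\ell,\sqrt{2k_\rho\ell}\big)\le X_\rho\le \ell+\sqrt{2k_\rho\ell}.
\tag{2}
$$

**Theorem 1.** *Fix $\rho\in(1,\infty)$ and $\eta\in(0,1)$. Suppose that $d/k$ is sufficiently large in terms of $\rho$ and $\eta$, and that the features are noisy bits of strength $\varepsilon>0$.*

*(a) If $\theta X_\rho\ge(1+\eta)\rho$, some span-$k$ network of depth at most $\log_\rho(1/\varepsilon)+L_0$ has correlation at least $1-\eta$. Here $L_0$ does not depend on $\varepsilon$.*

*(b) If $\theta X_\rho\le(1-\eta)\rho$, every span-$k$ network of depth $L$ has correlation at most $\varepsilon\rho^L\log(d/k)$.*

The proof is in Section B. For (a), a node raises a rare flag for one class when unusually few neighbors have flagged the other class. For (b), we charge a price for each pick, which reduces the problem to a dialogue with a single neighbor. We then show that silence rarely moves the belief about that neighbor by much.

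Let $L^*(\varepsilon)$ be the least depth at which correlation $1/2$ is attainable. We call any limit point of $\varepsilon^{-1/L^*(\varepsilon)}$ as $\varepsilon\to0$ an *optimal gain*, with the convention $1/\infty=0$.

**Corollary 1.** *Let the features be noisy bits, let $d/k\to\infty$, and fix $t\in(0,\infty)$.*

*(i) If $k=o(\log d)$ and $\theta\log d\to t$, all optimal gains tend to $\max(1,t)$.*

*(ii) If $k/\log d\to\infty$ and $2k\theta^2\log(d/k)\to t^2$, all optimal gains tend to $\sqrt{1+t^2}$.*

*Proof.* By (2), $\theta X_\rho/\rho$ tends to $t/\rho$ in case (i) and to $t/\sqrt{\rho^2-1}$ in case (ii). Apply Theorem 1(b) to each $\rho$ above the claimed limit, and Theorem 1(a) to each $\rho>1$ below it. ∎

Thus hard attention has a phase transition at $\theta\log d=1$, even with memory. In this regime, raising the span from 1 to any $o(\log d)$ leaves the limiting gain unchanged.

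For $0<a\le1$, define $z_a$ by $\mathbb P(|Z|\ge z_a)=a$, and put

$$
F(a)=\mathbb E[Z^2;\,|Z|\ge z_a]=a+\sqrt{2/\pi}\;z_ae^{-z_a^2/2}.
$$

**Theorem 2.** *Let $d\to\infty$ with $1\le k\le d$ and $k/d\to a\in[0,1]$. Put $D=X_\infty^2$ if $a=0$, and $D=F(a)d$ if $a>0$. For every $\eta\in(0,1)$, the following hold for all sufficiently large $d$.*

*(a) If $D\theta^2\ge1+\eta$, there is $c=c(d,k,\theta)>0$ such that, for every channel of positive strength, some memoryless span-$k$ network has correlation at least $c$.*

*(b) If $D\theta^2\le1-\eta$, the supremum of the correlation over memoryless span-$k$ networks of all depths, and over channels of strength at most $\varepsilon$, tends to zero as $\varepsilon\to0$.*

The proof is in Section C. Table 1 compares the result with sampling.

**Table 1.** Leading-order effective degrees for memoryless networks.

| Span | Random sampling | Optimal selection |
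|---|---|---|
| $k\ll\log d$ | $k$ | $\log^2 d$ |
| $\log d\ll k\ll d$ | $k$ | $2k\log(d/k)$ |
| $k=d/10$ | $0.1\,d$ | $0.439\,d$ |
| $k=d/2$ | $0.5\,d$ | $0.929\,d$ |

**Remarks.** Since $F(a)<1$ for $a<1$, ignoring a fixed fraction of the neighbors always raises the memoryless threshold. The loss is only cubic, as $1-F(a)\sim\frac\pi6(1-a)^3$ when $a\to1$.

The converses concern exact exclusion. They cover the soft weights of [1] after truncation to $k$ neighbors. They do not cover globally computed inputs, such as the matrix-factorization embedding of [1]. The constructions know the model parameters, and we make no claim about training.

## 5 Conclusion

In the two-class block model of large degree, the value of a limited attention span has an asymptotically exact description. Selecting a small fraction of the neighbors is worth logarithmically more than sampling them, and no scoring rule can do better. The exact gain with memory for $k$ proportional to $d$, the optimal depth with revealed labels, and the case of more classes remain open.

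# Supplementary materials

## A Preliminaries

**Reduction to a tree.** The labeled ball of any fixed radius around a node converges in total variation to the corresponding ball of the following tree [11]. The root has a uniform label, each node has $\mathrm{Poisson}(d)$ children, and each child independently agrees with its parent with probability $(1+\theta)/2$. We may therefore compute all correlations at the root of this tree.

**Properties of (1).** The series $\phi(s)=\sum_{n\ge2}s^n/n$ gives

$$
\frac{k_\rho s^2}{2}\le\Sigma_\rho(s)\le k_\rho\phi(s)\le\frac{k_\rho s^2}{2(1-s)}.
$$

Minimizing in (1) yields (2), and also $X_\rho\le X_\infty/(1-\rho^{-2})$.

From now on, $s$ is the minimizer in (1) and $\Sigma=\Sigma_\rho$. Stationarity gives $s\Sigma'(s)=\ell+\Sigma(s)$, while the series gives $s\Sigma'(s)\ge2\Sigma(s)$. Hence

$$
\Sigma'(s)=X_\rho,\qquad \Sigma(s)\le\ell,\qquad ks^2\le2\ell.
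\tag{3}
$$

## B Proof of Theorem 1

### B.1 Sufficiency

**Parameters.** Choose $\gamma>0$ and an integer $J$, depending only on $\rho,\eta$, such that $(1-\gamma)(1-\rho^{-J})(1+\eta)\ge1$. Put

$$
y_i=k\phi'(s\rho^{-i}),\qquad I(y)=y-k\log(1+y/k).
$$

The $y_i$ decrease, and $I(y_i)=s\rho^{-i}y_i-k\phi(s\rho^{-i})$. By (3),

$$
\sum_{i\ge0}I(y_i)=\ell,\qquad
\sum_{i<J}y_i\rho^{-i}\ge(1-\rho^{-J})X_\rho.
\tag{4}
$$

In particular, $y_0/k=O(\ell)$.

Set $\lambda_i=k+(1-\gamma)y_i$ and $q=4J\lambda_0/d=O(\ell\alpha)$. Let $G(\lambda)=\mathbb P(\mathrm{Poisson}(\lambda)<k)$. Stirling's bound gives, for $u\ge0$,

$$
-G'(k+u)=\frac{(k+u)^{k-1}e^{-k-u}}{(k-1)!}\ge\frac{\sqrt k}{e(k+u)}e^{-I(u)}.
$$

Since $I$ is convex and $I(u)\le u^2/(2k)$, we have $I((1-\gamma)y_i+\sqrt k)\le(1-\gamma)I(y_i)+1/(2\gamma)$. Integrating over an interval of length $\sqrt k$ gives $G(\lambda_i)\ge c_\gamma\ell^{-1}e^{-(1-\gamma)I(y_i)}$. For large $\ell$, therefore,

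$$
\prod_{i<J}G(\lambda_i)\ge(c_\gamma/\ell)^J\alpha e^{\gamma\ell}>q,
\qquad q\le\tfrac12.
\tag{5}
$$

Comparing the Poisson sum with a geometric series also gives

$$
\lambda_i|G'(\lambda_i)|/G(\lambda_i)\ge\lambda_i-k+1.
\tag{6}
$$

**The network.** Each node independently draws a uniform color $\chi\in\mathbb Z_4$, a uniform group in $\mathbb Z_J$, and a uniform mark in $[0,\lambda_0]$. Only the comparisons of the mark with $\lambda_0,\dots,\lambda_{J-1}$ are stored. Node $v$ listens only to neighbors of color $\chi_v-1$. Those neighbors do not listen to $v$, so their computations use disjoint subtrees.

At layer $r$, each node holds a flag $Y^r\in\{0,1\}$. For $r<J$, it raises this flag with probability $q(1+(-1)^{\chi_v}x_v)$.

Between layers $r$ and $r+1$, call a neighbor *eligible* if it has color $\chi_v-1$, group $r\bmod J$, and flag $Y^r=1$. Node $v$ picks $k$ eligible neighbors in increasing order of their stored marks, or all of them if there are fewer. For each $i<J$, this decides the event

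$$
E_{r,i}=\{\text{fewer than $k$ eligible neighbors have mark at most }\lambda_i\}.
$$

For $L\ge J$, the node sets $Y^L=1$ if all the events $E_{L-1-i,i}$, $i<J$, hold and an independent coin of probability $\pi_L$ succeeds. We choose $\pi_L$ below.

**Amplification.** Write $\tau=(-1)^{\chi_v}\sigma_v$. We maintain

$$
\mathbb P(Y_v^r=1\mid\sigma_v,\chi_v)=q(1+\tau e_r),
$$

starting with $e_r=\varepsilon$ for $r<J$. A node's flag does not depend on its own group or mark.

Given $\sigma_v$ and $\chi_v$, the count in $E_{r,i}$ is Poisson with mean $\lambda_i(1-\tau\theta e_r)$. The $J$ counts used for $Y^L$ come from different groups, so they are independent. All $J$ events thus hold with probability

$$
Q_\tau=\prod_{i<J}G\big(\lambda_i(1-\tau\theta e_{L-1-i})\big).
$$

Take $\pi_L=2q/(Q_++Q_-)$, so that $e_L=(Q_+-Q_-)/(Q_++Q_-)$. By (5), (6) and Taylor's theorem, there is $e_*>0$, independent of $\varepsilon$, with the following property. Whenever the previous $e_r$ lie in $[0,e_*]$, we have $\pi_L\le1$ and

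$$
e_L\ge(1-\gamma)\theta\sum_{i<J}y_ie_{L-1-i}.
\tag{7}
$$

The extra 1 in (6) absorbs the quadratic remainder.

By (4) and induction, $e_L\ge\varepsilon\rho^{L-J}$ until some $e_L$ exceeds $e_*$. This happens within $\log_\rho(1/\varepsilon)+O(1)$ layers, where the last term is independent of $\varepsilon$.

**Boosting.** At that layer put $S_0(v)=(-1)^{\chi_v}(Y_v^L-q)$. Let $S_n(v)$ be the sum of $S_{n-1}$ over the neighbors of color $\chi_v-1$. This is the estimator of [9].

Put $d'=d/4$. Given $\sigma_v$ and $\chi_v$, the mean of $S_n(v)$ is $\sigma_vb_n$, where $b_n=(d'\theta)^nqe_L$. Its conditional variance is at most $v_n$, where $v_0=1$ and $v_n=d'(v_{n-1}+b_{n-1}^2)$. By (2), $d'\theta^2\to\infty$ as $\ell\to\infty$. Also $v_n/b_n^2\to1/(d'\theta^2-1)$ as $n\to\infty$, uniformly over $e_L\ge e_*$. By Chebyshev's inequality, the sign of $S_n$ errs with probability at most $\eta/4$, for some $n$ independent of $\varepsilon$.

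To compute the sums, give each node a random identifier in $\{1,\dots,M\}$. Each summation uses $M$ layers, with one pick for each identifier. The result at the root is exact unless two neighbors of a node within distance $n$ share an identifier. For large $M$ this has probability at most $\eta/4$. This proves (a). ∎

### B.2 Necessity

**Views.** Round $r$ is the passage from layer $r$ to layer $r+1$. A node $v$ can perform a pick by running through the possible scores in decreasing order. For each score, it asks its unpicked neighbors, in tie-breaking order, whether their state has that score. The first positive answer is the pick.

We give $v$ extra information. It sees its parent's state for free, and a picked child reveals its whole current view. The *view* $W_v^0$ contains the feature, degree, tie-breaking order and initial state of $v$. The view $W_v^{r+1}$ adds to $W_v^r$ the parent's state at layer $r$, the questions and answers of round $r$, and $h_v^{r+1}$. Views take countably many values.

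An *environment* for $v$ is either the absence of a parent, or a deterministic rule giving the parent's state at layer $r$ as a function of $W_v^r$. For a given environment and a uniform label, put

$$
m_r=\mathbb E[\sigma_v\mid W_v^r].
$$

This is a martingale. For $r<0$, let the view be trivial and $m_r=0$.

**Dialogues.** The *dialogue* of $v$ with a child $j$ consists of the states sent to $j$, the questions put to $j$, and its answers. Let $\omega_j$ denote all the randomness in the subtree of $j$. Let $\bar{\mathbb P}$ be its law when $\sigma_j$ is uniform. Given $\sigma_v$ and the degree, the $\omega_j$ are independent, with density $1+\theta\sigma_v\sigma_j$ relative to $\bar{\mathbb P}$.

Let $C_j$ be the set of $\omega_j$ consistent with the dialogue so far, and put $\mu_j=\bar{\mathbb E}[\sigma_j\mid C_j]$.

A *controller* is a deterministic rule for conducting a dialogue with one child. In each round it sends a state and asks finitely many questions, stopping at the first positive answer. It acts as an environment for that child. Let $\mathcal K_r$ be the σ-field of the dialogue through round $r$, trivial for $r<0$. Two facts will be used repeatedly.

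- The child's view at layer $r$ determines the dialogue through round $r$. After a pick in round $r$, the belief $\mu$ therefore equals the child's $m_r$.
- On the event of no further pick, the rest of the dialogue is determined by $\mathcal K_r$.

**Lemma 1.** *After every question, the posterior mean $m$ of $\sigma_v$ satisfies*

$$
m=\tanh\Big(\operatorname{atanh}m_0+\sum_j\operatorname{atanh}(\theta\mu_j)\Big).
\tag{8}
$$

*Let $f\ge0$ be a bounded function of a complete $L$-round dialogue, and let $f_j$ be its value for child $j$. Let $V$ be the supremum of $\mathbb E[f\mid\sigma_v]$ over controllers. If $v$ has $n$ children, then*

$$
\mathbb E\Big[\prod_jf_j\Bigm|\sigma_v,W_v^0\Big]\le V^n.
$$

*Proof.* Fixing the view constrains the subtrees to the product set $\prod_jC_j$. Its probability given $\sigma_v$ is $\prod_j\bar{\mathbb P}(C_j)(1+\theta\sigma_v\mu_j)$. Bayes' rule gives (8).

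For a partial dialogue $\mathsf d$, let $V(\mathsf d)$ be the supremum of the conditional expected payoff over all continuations. Each step of the joint execution extends one dialogue. By the product structure, its answer has the same conditional law as for a single child with that dialogue. Thus $\prod_jV(\mathsf d_j)$ is a supermartingale. It starts at $V^n$ and ends at $\prod_jf_j$. ∎

**The induction hypothesis.** Put $\gamma=\eta/4$ and

$$
p=(1+\gamma)\ell+\Sigma(s)\in[\ell,3\ell].
$$

In Lemmas 2–4 we assume that $\theta X_\rho\le\rho$ and that $\ell$ is large in terms of $\rho,\eta$. By (1) and (2),

$$
\theta\le\rho s/\ell\le\tfrac12,\qquad k\theta^2\le\rho^2/(2\ell).
\tag{9}
$$

Constants $C$ depend only on $\rho$. Terms $o(1)$ tend to zero as $\ell\to\infty$, uniformly over $k$, $\theta$, depths, networks and controllers.

Call a node *tame at layer $r$ with scale $B_r$* if the following hold in every environment:

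$$
\mathbb E\cosh(pm_r/B_r)\le\alpha e^p,
\tag{T1}
$$

$$
\mathbb E[|m_r-m_{r-1}|;A]\le\ell^{-1/3}B_r(\mathbb P(A)+\alpha)
\quad\text{for all }A\in\sigma(W^{r-1}).
\tag{T2}
$$

Using $u_+\le e^{pu}/p$, condition (T1) implies, for every event $E$,

$$
\mathbb E[|m_r|;E]\le(1+\gamma/2)B_r\mathbb P(E)+\alpha e^{-\gamma p/2}B_r.
\tag{10}
$$

The next lemma propagates (T2).

**Lemma 2.** *If the children of $v$ satisfy (T1) at layer $r$, then $v$ satisfies*

$$
\mathbb E[|m_{r+1}-m_r|;A]\le24\,\theta\sqrt k\,B_r(\mathbb P(A)+\alpha)
\quad\text{for all }A\in\sigma(W_v^r).
$$

*Proof.* Fix a child $j$. Condition on $\sigma_v$, the inputs and coins of $v$, and the other subtrees. Then $v$ is a controller for $j$, we have $A\in\mathcal K_{r-1}$, and $\omega_j$ has density in $[1/2,3/2]$ relative to $\bar{\mathbb P}$.

Let $\Delta_j$ be the change of $\mu_j$ during round $r$. Given $\mathcal K_{r-1}$, it has $\bar{\mathbb P}$-mean zero and takes a single value if $j$ is not picked. Therefore

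$$
\bar{\mathbb E}[|\Delta_j|;A]\le2\bar{\mathbb E}[|\Delta_j|;A,\ j\text{ picked}].
$$

With $b=4B_r$, it follows that

$$
\bar{\mathbb E}[\Delta_j^2;A]\le2b^2\bar{\mathbb P}(A,\ j\text{ picked})+3\bar{\mathbb E}[\Delta_j^2;|\Delta_j|>b].
$$

The variable $\Delta_j$ is a difference of two conditional expectations of the child's $m_r$. By convexity and (T1), $\bar{\mathbb E}\cosh(p\Delta_j/(2B_r))\le\alpha e^p$. The function $x^2e^{-px/(2B_r)}$ decreases for $x\ge b$. Hence the last expectation in the display is at most $2b^2\alpha e^{-p}\le2b^2\alpha^2$.

By (8), a question to $j$ changes $m$ by at most $2\theta$ times the change of $\mu_j$. Use orthogonality of martingale increments, first for $m$ under $\mathbb P$ and then for $\mu_j$ under $\bar{\mathbb P}$. At most $k$ children are picked, so

$$
\mathbb E[(m_{r+1}-m_r)^2;A]
\le6\theta^2\,\mathbb E\sum_j\bar{\mathbb E}[\Delta_j^2;A]
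\le6\theta^2b^2\big(4k\mathbb P(A)+6d\alpha^2\big).
$$

Since $d\alpha=k$, the Cauchy–Schwarz inequality finishes the proof. ∎

We next show that the belief about a child rarely exceeds the scale at which that child was last picked.

**Lemma 3.** *Let a child be tame at layers $0\le r<L$ with scales $B_r=B\rho^{r-L+1}$. Let it face a controller for $L$ rounds, with final belief $\mu$. Write its last picking round as $L-1-\iota$, with $\iota=\infty$ if it is never picked. Put*

$$
w=|\mu|/B,\qquad \Pi=\bar{\mathbb E}\rho^{-\iota}.
$$

*Then $\bar{\mathbb E}w\le C(\Pi+\alpha)$. For each fixed $\delta>0$, the event $\mathcal E=\{w>\max(\delta,(1+\gamma)\rho^{-\iota})\}$ satisfies*

$$
\bar{\mathbb E}[e^{3w};\mathcal E]=o(\Pi+\alpha).
$$

*Proof.* Here $m_r$ refers to the child. Let $\mu^{(r)}$ be the belief after round $r$, and let $P_r$ be the event of a pick in that round. On each atom of $\mathcal K_{r-1}$, the belief $\mu^{(r)}$ equals $m_r$ on $P_r$ and is constant off $P_r$. The martingale property gives

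$$
\bar{\mathbb E}|\mu^{(r)}|\le\bar{\mathbb E}|\mu^{(r-1)}|+2\bar{\mathbb E}[|m_r|;P_r].
$$

Sum over $r$, apply (10), and use $\sum_rB_r\mathbf 1_{P_r}\le B\rho^{-\iota}/(1-\rho^{-1})$. This proves the first claim.

Choose $J$ with $2\rho^{-J}\le\delta$. For $0\le i\le J$, let $\mathcal E_i=\mathcal E\cap\{\min(\iota,J)=i\}$ and $r=L-1-i$. Extend the formula for $B_r$ to negative $r$. On $\mathcal E_i$ we have $|\mu|>(1+\gamma)B_r$, and there is no pick after round $r$. Hence $\mathcal E_i=A\cap\{\iota\ge i\}$ for some $A\in\mathcal K_r$, and

$$
\bar{\mathbb P}(A)\le\bar{\mathbb P}(\mathcal E_i)+\bar{\mathbb P}(\iota<i)\le\bar{\mathbb P}(\mathcal E_i)+\rho^J\Pi.
$$

Since $\mu=\bar{\mathbb E}[m_{L-1}\mid\mathcal K_{L-1}]$, we obtain from (10) and (T2)

$$
\begin{aligned}
(1+\gamma)B_r\bar{\mathbb P}(\mathcal E_i)
&\le\bar{\mathbb E}[|m_r|;\mathcal E_i]+\bar{\mathbb E}[|m_{L-1}-m_r|;A]\\
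&\le(1+\gamma/2)B_r\bar{\mathbb P}(\mathcal E_i)+o(\alpha)B
+J\ell^{-1/3}B\big(\bar{\mathbb P}(\mathcal E_i)+\rho^J\Pi+\alpha\big).
\end{aligned}
$$

As $B_r\ge\rho^{-J}B$, rearranging gives $\bar{\mathbb P}(\mathcal E_i)=o(\Pi+\alpha)$. This controls the part of $\mathcal E$ where $w\le2$. For the rest, Jensen's inequality and (T1) give

$$
\bar{\mathbb E}[e^{3w};w>2]\le e^6\bar{\mathbb E}e^{p(w-2)}\le2e^6\alpha e^{-p}=o(\alpha).
$$

∎

We can now propagate (T1) with the sharp constant.

**Lemma 4.** *Let the children of $v$ be tame as in Lemma 3. Suppose that $B\le B'\le1$ and $\theta X_\rho B\le(1-\eta)B'$. For every feature value of $v$ with $|m_0|\le B'/\ell$,*

$$
\mathbb E[\cosh(pm_L/B')\mid x_v]\le\tfrac12\alpha e^p.
$$

*Proof.* Put $\zeta=\gamma(1-\rho^{-1})/4$, and define prices

$$
c_i=\phi(s\rho^{-i})+\zeta s^2\rho^{-i},\qquad c_\infty=0.
$$

At most $k$ children have their last pick in any one round. By (3),

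$$
\sum_jc_{\iota_j}\le k\sum_ic_i\le\Sigma(s)+\gamma\ell/2.
\tag{11}
$$

Fix $\sigma_v$ and a sign. We apply Lemma 1 to

$$
f=\exp(\pm pz/B'-c_\iota),\qquad z=\operatorname{atanh}(\theta\mu).
$$

Since $1+\theta\sigma_v\mu\le e^{\sigma_vz}$, every controller satisfies

$$
\mathbb E[f\mid\sigma_v]\le\bar{\mathbb E}e^{tz-c_\iota},\qquad t=\pm p/B'+\sigma_v.
$$

Put $y=t\theta\mu$, so that $\bar{\mathbb E}y=0$. We have $|t|\le(p+1)/B'$ and $p+1\le(1+2\gamma)sX_\rho$. Also $|\operatorname{atanh}u-u|\le|u|^3$ for $|u|\le1/2$. Together with (9) and $|\mu|\le\min(1,w)$, these give

$$
|y|\le(1-2\gamma)sw,\qquad |tz-y|\le(\rho/\ell)s^2w\min(1,w).
\tag{12}
$$

In particular, $Q:=e^{tz}-1-y\le Cs^2w^2e^{2w}$. We bound

$$
R:=e^{tz-c_\iota}-1-y=e^{-c_\iota}Q-(1-e^{-c_\iota})(1+y)
$$

in three cases, with $\delta\le1/2$ to be chosen.

*Case 1: $\iota<\infty$ and $w\le(1+\gamma)\rho^{-\iota}$.* Then $|y|\le(1-\gamma)s\rho^{-\iota}$. Thus $1+y\ge\gamma$ and $y-\log(1+y)\le\phi(s\rho^{-\iota})$. By (12), $|tz-y|\le\zeta s^2\rho^{-\iota}/2$. Therefore

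$$
R\le(1+y)\big(e^{-\zeta s^2\rho^{-\iota}/2}-1\big)\le-\gamma\zeta s^2\rho^{-\iota}/4.
$$

*Case 2: $w\le\delta$.* Then $1+y\ge1/2$, so $R\le C\delta s^2w-\zeta s^2\rho^{-\iota}/4$.

*Case 3: the event $\mathcal E$.* Here $R\le Q_++(|y|-1)_+\le Q_++y^2\le Cs^2e^{3w}$.

The cases are exhaustive. After enlarging $C$, they give the pointwise bound

$$
R\le s^2\Big(-\frac{\gamma\zeta}{4}\rho^{-\iota}+C\delta w+Ce^{3w}\mathbf 1_{\mathcal E}\Big).
$$

Choose $\delta$ small in terms of $\rho,\eta$, and then take $\ell$ large. By Lemma 3, the last two terms in parentheses have total expectation at most $\gamma\zeta(\Pi+\alpha)/4$. Hence $V-1\le\gamma\zeta s^2\alpha/4$. By (3), $d(V-1)\le\gamma\ell/4$.

Finally, use $|m_L|\le|\operatorname{atanh}m_L|$, (8), (11) and Lemma 1, and average over the Poisson number of children. The feature contributes at most $2p/\ell\le6$ to the exponent. We obtain

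$$
\mathbb E[\cosh(pm_L/B')\mid x_v]\le\exp\big(6+\Sigma(s)+3\gamma\ell/4\big)
=\alpha e^pe^{6-\gamma\ell/4}.
$$

This proves the lemma. ∎

**Completion of the proof.** Put $B_r=\ell\varepsilon\rho^r$. We may assume $B_L\le1$. Every node is tame at layer 0, because $|m_0|=B_0/\ell$ and $\cosh3\le e^{\gamma\ell}\le\alpha e^p$.

Suppose nodes are tame through layer $r<L$. Lemma 4, with $B=B_r$ and $B'=B_{r+1}$, gives (T1) at layer $r+1$. Lemma 2 and (9) give (T2). Thus the root is tame at layer $L$.

By Jensen's inequality and (T1), $\mathbb E|m_L|\le B_L$. The prediction is computed from the view, so its correlation is at most $B_L$. This proves (b). ∎

## C Proof of Theorem 2

Any channel of strength $\varepsilon$ yields a noisy bit of strength $\varepsilon/2$: output a random sign with mean $\mathbf 1_{\{m_0>0\}}-\mathbb P(m_0>0)$. For sufficiency, we may therefore assume noisy bits.

### C.1 The case $a=0$

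**Sufficiency.** Use the flag construction of B.1 with $\rho=\infty$ and $J=1$. Then $y_0=X_\infty$ and $I(y_0)=\ell$. Messages are already non-backtracking, so omit the colors, take $q=\lambda_0/d$, and replace $(-1)^\chi$ by $(-1)^r$ at layer $r$. No memory is needed.

Inequality (7) becomes $e_L\ge(1-\gamma)\theta X_\infty e_{L-1}$. For small $\gamma$ the factor exceeds 1. Hence some $e_L$ exceeds $e_*$, which is independent of $\varepsilon$. The prediction $(-1)^L(2Y^L-1)$ has correlation $2qe_L\ge2qe_*$.

**Necessity.** Since $X_\rho\le X_\infty/(1-\rho^{-2})$, we can fix $\rho<\infty$ such that $\theta X_\rho\le1-\eta/4$. We use B.2 with $\eta/4$ in place of $\eta$.

A memoryless update is a single round, in which we take the child's view $W^0$ to be its message. Lemmas 1–4 apply unchanged. Fix $B\in(0,1]$. We claim that, for small $\varepsilon$, the posterior mean $m$ of a sender's label given any of its messages satisfies

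$$
\mathbb E\cosh(pm/B)\le\alpha e^p,\qquad \mathbb E|m|\le\ell^{-1/3}B.
\tag{13}
$$

These bounds imply tameness at layer 0 with scale $B$.

Features with $|m_0|>B/\ell$ have probability at most $\varepsilon\ell/B$. Their contribution to the first expectation in (13) is at most $(\varepsilon\ell/B)\cosh(p/B)$, which tends to zero with $\varepsilon$. In particular, (13) holds for the initial messages.

Suppose the incoming messages satisfy (13). Lemma 4, with $L=1$ and $B'=B$, gives the first bound for the receiver's view. Lemma 2 gives $\mathbb E|m_1|\le\varepsilon+48\theta\sqrt kB$, which implies the second. Both bounds pass to the outgoing message by Jensen's inequality.

The required smallness of $\varepsilon$ does not depend on the depth or on the network. Every correlation is then at most $B$, and $B$ was arbitrary.

### C.2 The case $a>0$: sufficiency

It suffices to treat $d\theta^2=\lambda:=(1+\eta)/F(a)$. Indeed, a larger value $\theta'$ is reduced to $\theta$ by replacing each outgoing message, with probability $1-\theta/\theta'$, by an independent sample from its unconditional law.

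Partition $\mathbb R$ into finitely many intervals, one of which is $[-z,z]$ with $z>z_a$. Let $T(Z)$ be the conditional mean of $Z$ given its interval. Choose the partition so that $v=\mathbb ET(Z)^2$ satisfies $\lambda v>1$. Let $\pi$ be the law of $T(Z)$.

Every message will have unconditional law $\pi$. A node picks nonzero messages first and computes the sum $S$ of its picks. It sends

$$
Y'=T(\Phi^{-1}(U)).
$$

Here $\Phi$ is the Gaussian distribution function, and $U$ is the randomized probability integral transform of $S$ under its unconditional law. Thus $U$ is uniform and $Y'\sim\pi$.

Let $m(y)$ and $m'(y)$ be the posterior means of the sender's label given an incoming and an outgoing message. Regard them as mean-zero vectors in the finite-dimensional space $L^2(\pi)$. Under a reference law $\mathbb P_0$, let the incoming messages $Y_j$ form a Poisson process of intensity $d\pi$. Given the node's label $\sigma$, their true density relative to $\mathbb P_0$ is

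$$
\prod_j(1+\sigma\theta m(Y_j))=1+\sigma\theta\sum_jm(Y_j)+O_d(\|m\|^2)
\quad\text{in }L^1(\mathbb P_0).
$$

The unconditional law is therefore within $O_d(\|m\|^2)$ of $\mathbb P_0$ in total variation. Consequently, $Y'$ differs from the version $Y_0'$ calibrated under $\mathbb P_0$ with $\mathbb P_0$-probability $O_d(\|m\|^2)$. By the Cauchy–Schwarz inequality,

$$
m'=K_dm+O_d(\|m\|^2),\qquad
(K_dm)(y)=\theta\,\mathbb E_0\Big[\sum_jm(Y_j)\Bigm|Y_0'=y\Big].
$$

Let $u(y)=y/\sqrt v$, a unit vector. Since $\pi(y\ne0)<a$, all nonzero messages are picked with probability tending to one as $d\to\infty$. By the central limit theorem, $S/\sqrt{dv}$ and $d^{-1/2}\sum_jm(Y_j)$ converge jointly to Gaussian variables with covariance $\langle m,u\rangle$. Also $\Phi^{-1}(U)-S/\sqrt{dv}\to0$ in probability under the reference calibration. Bounded second moments give uniform integrability. Since $\mathbb E[Z\mid T(Z)]=T(Z)$,

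$$
K_dm\longrightarrow\beta\langle m,u\rangle u,\qquad \beta=\sqrt{\lambda v}>1.
$$

Fix a small $\gamma>0$ and a large $d$. There is then $\delta>0$ such that $\|m'-\beta\langle m,u\rangle u\|\le\gamma\|m\|$ whenever $\|m\|\le\delta$. In this range, the cone $\|m\|\le2\langle m,u\rangle$ is preserved. Within the cone, $\langle m,u\rangle$ grows by a factor of at least $\beta-2\gamma>1$.

Draw the initial message from $(1+x_vy/\max|T|)\pi(y)$. Its posterior mean is a positive multiple of $u$. Hence $\|m\|>\delta$ at some layer. Predicting the sign of $m$ then gives correlation $\mathbb E|m|\ge\|m\|^2>\delta^2$, independently of $\varepsilon$.

### C.3 The case $a>0$: necessity

Put $\lambda=(1-\eta)/F(a)$, so that $d\theta^2\le\lambda$. Constants $C$ now depend on $a,\eta$, and $o(1)$ refers to $d\to\infty$.

Let an incoming message have law $\pi$ and posterior mean $m$. Define

$$
\Psi=\inf_{c\ge0}\big\{ac+\mathbb E(m^2-c)_+\big\},\qquad b=\|m\|_3.
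$$

Note that $a\mathbb Em^2\le\Psi\le b^2$. We bound the corresponding quantities $\Psi',b'$ of the outgoing message.

**Exploration.** Realize the tie-breaking order by independent uniform marks. Given the node's label $\sigma$, the pairs of message and mark form a Poisson process of intensity $(1+\theta\sigma m(y))\nu$, where $\nu=d\,\pi\otimes\mathrm{Leb}_{[0,1]}$.

A pick sweeps the unexplored part of this space, by decreasing score and then increasing mark, until it meets a point. Run the sweeps at unit $\nu$-speed. Stop at the $k$-th point or when the space is exhausted. Let $R_t$ be the region explored by time $t$, and let $M_t$ be the posterior mean of $\sigma$, starting from $M_0=m_0$.

A point with message $y$ has conditional intensity $1+\theta M_{t-}m(y)$ relative to $\nu$. It causes the jump

$$
\frac{\theta m(y)(1-M_{t-}^2)}{1+\theta M_{t-}m(y)}.
$$

Thus $H_t=M_t-M_0$ is a bounded compensated jump martingale. Its predictable variation is continuous, and

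$$
\langle H\rangle_t\le\frac{\theta^2}{1-\theta}\int_{R_t}m^2\,d\nu,
\qquad
\mathbb E\sum_t|\Delta H_t|^3\le Cd^{-1/2}b^3.
\tag{14}
$$

**Gaussian comparison.** Suppose that $\langle H\rangle_t\le v$ almost surely. If $\psi$ is convex with Lipschitz second derivative, then

$$
\mathbb E\psi(H_t)\le\mathbb E\psi(\sqrt vZ)+C\operatorname{Lip}(\psi'')\,d^{-1/2}b^3.
\tag{15}
$$

To see this, put $g(x,r)=\mathbb E\psi(x+\sqrt{v-r}\,Z)$ and apply Itô's formula to $g(H_t,\langle H\rangle_t)$. The second-order terms cancel, because $g_r+g_{xx}/2=0$. Each remainder is at most $\operatorname{Lip}(\psi'')|\Delta H|^3/6$. Finally, $g(x,r)\ge\psi(x)$ by convexity.

First take $\psi(x)=|x|^3$ and $v=2\lambda\Psi/a$. This gives

$$
\|H_\infty\|_3^2\le C\Psi+o(1)b^2,\qquad
b'^2\le C\Psi+o(1)b^2+C\varepsilon^{2/3}.
\tag{16}
$$

Next fix a small $\gamma>0$, and put $t_0=(1+\gamma)ad$. Points arrive at rate at least $1-\theta$, so the exploration ends by $t_0$ with probability $1-o(1)$. For every $c\ge0$,

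$$
\int_{R_{t_0}}m^2\,d\nu\le ct_0+d\,\mathbb E(m^2-c)_+.
$$

By (14), for large $d$,

$$
\langle H\rangle_{t_0}\le v:=(1+\gamma)^2\lambda\Psi+d^{-1/2}b^2.
$$

We may assume $b>0$, since otherwise $H=0$.

Gaussian smoothing of $(x^2-z_a^2)_+$ gives a convex majorant $\psi_1$ that exceeds it by at most $\gamma$ and has Lipschitz second derivative. Apply (15) to $\psi(x)=v\psi_1(x/\sqrt v)$. The error is at most $Cv^{-1/2}d^{-1/2}b^3\le Cd^{-1/4}b^2$. Since $az_a^2+\mathbb E(Z^2-z_a^2)_+=F(a)$, we obtain

$$
avz_a^2+\mathbb E(H_{t_0}^2-vz_a^2)_+\le(F(a)+\gamma)v+o(1)b^2.
$$

Replacing $H_{t_0}$ by $H_\infty$ costs at most $o(1)\|H_\infty\|_3^2$, by Hölder's inequality. Adding $M_0$ costs at most $C\varepsilon$. Passing to the outgoing message can only decrease the expectation, by Jensen's inequality. For small $\gamma$ and large $d$, it follows that

$$
\Psi'\le(1-\eta/2)\Psi+o(1)b^2+C\varepsilon.
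\tag{17}
$$

Choose $\kappa>0$ small in terms of $a,\eta$. For large $d$, (16) and (17) give

$$
\Psi'+\kappa b'^2\le(1-\eta/4)(\Psi+\kappa b^2)+C\varepsilon^{2/3}.
$$

The initial messages satisfy $\Psi\le b^2\le\varepsilon^{2/3}$. Hence $b=O(\varepsilon^{1/3})$ uniformly over depths and networks. The correlation is at most $b$, which completes the proof. ∎
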